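\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Optimal bounds for multiobjective prediction\\ with expert advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all constant regret bounds that a learner can guarantee when competing with $N$ experts under $M$ arbitrary $1$-mixable proper loss functions at once. Chernov and Vovk proved the bound $\ln(MN)$ and asked whether its dependence on $M$ is optimal. The answer depends on the number of outcomes. For $M,N\ge2$ and two outcomes, the optimal bound is $-\ln(1-(1-1/N)^{1/M})$, which is below $\ln(MN)$ by less than $0.33$. For three or more outcomes it is exactly $\ln(MN)$. When each expert and loss function may be given a separate bound, the two cases are far apart. With two outcomes, regret $\ln2$ to a chosen expert under all $M$ loss functions is compatible with regret $O(M+\ln N)$ to the others. With three outcomes, even regret $\ln M$ to the chosen expert can force unbounded regret to every other expert.
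\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner forecasts a sequence of outcomes one at a time, after hearing the forecasts of $N$ experts. Nothing is assumed about the origin of the outcomes. The learner tries to keep small his regret to each expert, that is, the excess of his cumulative loss over the expert's. If the loss function is $1$-mixable, he can keep all regrets at most $\ln N$ forever, and in general he cannot do better \cite{CBL,HKW,V98}.

A forecast may be judged by several loss functions. Chernov and Vovk \cite{CV} showed that, given $M$ loss functions that are $1$-mixable and proper, defensive forecasting keeps all $MN$ regrets at most $\ln(MN)$. They treated binary outcomes; for finite outcome sets see \cite{CKZV}. They left open whether the dependence on $M$ is optimal.

Their proof regards every pair of an expert and a loss function as a separate expert. The usual lower bound does not apply to these pairs, since the $M$ copies of one expert always make the same prediction. Indeed, for $N=1$ the learner has zero regret however large $M$ is. The question is how far the copies can be driven apart by the loss functions alone.

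This paper answers the question exactly. With two outcomes, the $M$ regrets to one expert can be made to change at different times, but never in opposite directions. This yields a new supermartingale and a better bound, which we show to be optimal. With three outcomes, the copies can be played off against each other as effectively as different experts, provided the learner has some finite bound to respect against a second expert. In both cases we describe all attainable $N\times M$ tables of bounds, and we exhibit one family of $M$ loss functions for which no other table is attainable.

The closest lower bound that we know is due to Liu, Luo, and Ratliff \cite{LLR}. For binary outcomes and two experts, they show that regret of order $T^{1/3}$ in $T$ steps is unavoidable when all mixable proper loss functions are used together. Their construction adjusts the curvature of the loss independently on $k$ disjoint intervals and gains constant regret on each. It can therefore be read as a lower bound of order $\ln M$, with an unspecified constant factor. Our binary loss functions also have their curvature on disjoint intervals, but we use them differently. For three outcomes, \cite{SC} proves that the class of all bounded proper loss functions cannot be handled even in the statistical setting, by exploiting the freedom to break ties. Our families are finite, continuous, and mixable. Trade-offs between the regrets to different experts under a single non-mixable loss function were studied in \cite{EKMW,K}.

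We consider finitely many outcomes, experts, and loss functions, and games of unlimited duration. Optimality always refers to the worst case over the loss functions. A particular family may admit better bounds.

\section{Multiobjective prediction with expert advice}

This section fixes the protocol and recalls the known bound.

The set of \emph{outcomes} is $\Omega=\{0,\ldots,K-1\}$, where $K\ge2$. A \emph{prediction} is an element of the set $\PPP(\Omega)$ of probability distributions on $\Omega$. For $K=2$ we identify a prediction with the probability it gives to $1$. A \emph{loss function} is a map $\lambda:\PPP(\Omega)\times\Omega\to[0,\infty]$ that is continuous in its first argument and for which at least one prediction has all its losses finite. We put $0\cdot\infty:=0$.

A loss function is \emph{proper} if, for all $\pi,\gamma\in\PPP(\Omega)$,
\[
  \sum_\omega\pi(\omega)\lambda(\pi,\omega)\le\sum_\omega\pi(\omega)\lambda(\gamma,\omega),
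\]
and \emph{strictly proper} if, in addition, equality implies $\gamma=\pi$. It is \emph{$\eta$-mixable} if for all predictions $\gamma,\gamma'$ and all $\theta\in[0,1]$ there is a prediction $\gamma''$ such that
\begin{equation}\label{eq:mix}
  \e^{-\eta\lambda(\gamma'',\omega)}
  \ge(1-\theta)\e^{-\eta\lambda(\gamma,\omega)}+\theta\e^{-\eta\lambda(\gamma',\omega)}
  \quad\text{for all }\omega.
\end{equation}
Let $\LLL$ be the set of $1$-mixable proper loss functions. If $\lambda$ is proper and $\eta$-mixable, then $\eta\lambda\in\LLL$. All bounds below therefore apply to such $\lambda$ after division by $\eta$, and $\eta$ may differ from one loss function to another.

The game is specified by $N$ and by $\lambda^1,\ldots,\lambda^M\in\LLL$. Throughout, $n$ ranges over $1,\ldots,N$ and $m$ over $1,\ldots,M$.

\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Multiobjective prediction with expert advice}\\[2pt]
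\>$L_0^{(m)}:=0$ and $L_0^{n,m}:=0$ for all $n,m$.\\
\>FOR $t=1,2,\ldots$:\\
\>\>Each Expert $n$ chooses $\gamma_t^n\in\PPP(\Omega)$.\\
\>\>Learner chooses $\pi_t\in\PPP(\Omega)$.\\
\>\>Reality chooses $\omega_t\in\Omega$.\\
\>\>$L_t^{(m)}:=L_{t-1}^{(m)}+\lambda^m(\pi_t,\omega_t)$ for all $m$.\\
\>\>$L_t^{n,m}:=L_{t-1}^{n,m}+\lambda^m(\gamma_t^n,\omega_t)$ for all $n,m$.\\
\>END FOR
\end{tabbing}

\noindent
Every player sees all earlier moves. We call Reality and the experts Learner's \emph{opponents}.

A matrix $r\in[0,\infty]^{N\times M}$ is \emph{achievable} for $\lambda^1,\ldots,\lambda^M$ if Learner has a strategy guaranteeing
\begin{equation}\label{eq:goal}
  L_t^{(m)}\le L_t^{n,m}+r^{n,m}\quad\text{for all }t,n,m.
\end{equation}
Rows correspond to experts, and an infinite entry imposes no requirement. The matrix is \emph{universally achievable} if it is achievable for every choice of $\lambda^1,\ldots,\lambda^M\in\LLL$; the strategy may depend on this choice. In these terms, Corollary~3 of \cite{CV} says that for $K=2$ the matrix with all entries $\ln(MN)$ is universally achievable.

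\section{Optimal regret bounds}

Our main results are the following two theorems.

\begin{theorem}\label{thm:two}
Let $K=2$. A matrix $r$ is universally achievable if and only if
\begin{equation}\label{eq:product}
  \sum_{n=1}^N\left(1-\prod_{m=1}^M\bigl(1-\e^{-r^{n,m}}\bigr)\right)\le1.
\end{equation}
Moreover, for each $M$ there are bounded $\lambda^1,\ldots,\lambda^M\in\LLL$ for which, whatever $N$ is, no other matrix is achievable.
\end{theorem}

\begin{theorem}\label{thm:three}
Let $K\ge3$. A matrix $r$ is universally achievable if and only if either all its finite entries lie in one row or
\begin{equation}\label{eq:kraft}
  \sum_{n=1}^N\sum_{m=1}^M\e^{-r^{n,m}}\le1.
\end{equation}
Moreover, for each $M$ there are bounded $\lambda^1,\ldots,\lambda^M\in\LLL$ for which, whatever $N$ is, no other matrix is achievable.
\end{theorem}

\noindent
The sufficiency of the Kraft inequality (\ref{eq:kraft}) is the known guarantee of defensive forecasting \cite{CKZV,CV}, with unequal initial weights. What is new is its necessity, together with both directions of Theorem~\ref{thm:two}. We prove sufficiency in Section~\ref{sec:upper} and necessity in Sections~\ref{sec:two} and~\ref{sec:three}.

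\begin{corollary}\label{cor:uniform}
Let $M,N\ge2$, and let $V$ be the least number such that the matrix with all entries $V$ is universally achievable. If $K\ge3$, then $V=\ln(MN)$. If $K=2$, then
\[
  V=-\ln\left(1-\Bigl(1-\frac1N\Bigr)^{1/M}\right),
  \qquad
  \ln(MN)-0.33<V<\ln(MN).
\]
\end{corollary}
\begin{proof}
The values come from solving (\ref{eq:kraft}) and (\ref{eq:product}). For $0<q\le1/2$ and $M\ge2$,
\begin{equation}\label{eq:elementary}
  \frac qM<1-(1-q)^{1/M}<\frac{-\ln(1-q)}M\le(2\ln2)\frac qM,
\end{equation}
by Bernoulli's inequality, the inequality $1-\e^{-x}<x$ for $x>0$, and the convexity of $-\ln(1-q)$. Take $q=1/N$ and note that $\ln(2\ln2)<0.33$.
\end{proof}

Thus the term $\ln M$ is needed, with coefficient $1$, already for two experts and two outcomes. Yet in the binary setting of \cite{CV} the bound $\ln(MN)$ is not optimal for any $M\ge2$.

\subsection*{A simple example}

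For $K=2$, the log loss function and twice the square loss function belong to $\LLL$ (see, e.g., \cite{HKW}). So Learner can keep his log loss regret at most $\ln(N+\sqrt{N(N-1)})$ and, at the same time, his square loss regret at most half of this. For two experts, the constant $\ln4\approx1.386$ of \cite{CV} becomes $\ln(2+\sqrt2)\approx1.228$. We do not claim optimality for this particular pair.

\section{Prediction with unequal requirements}

The gap between two and three outcomes is small in Corollary~\ref{cor:uniform}. In the two special cases of this section it is unbounded.

\subsection*{A default expert}

Suppose that Expert 1 is a forecasting system already in use. Learner may replace it only if he never falls much behind it under any of the $M$ criteria. He would also like to profit from the other experts.

\begin{corollary}\label{cor:default}
Let $M,N\ge2$ and $0<a\le\ln M$.
\begin{enumerate}
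\item Let $K=2$, and let $r$ have entries $a$ in its first row and $b$ elsewhere. The least $b$ for which $r$ is universally achievable lies between $B-0.33$ and $B$, where
\[
  B:=M\ln\frac1{1-\e^{-a}}+\ln\bigl(M(N-1)\bigr).
\]
\item Let $K\ge3$, and take the loss functions of Theorem~\ref{thm:three}. A strategy that guarantees regret at most $a$ to Expert 1 under all of them has unbounded worst-case regret to each other expert under each of them.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, (\ref{eq:product}) reads $\e^{-b}\le1-(1-q)^{1/M}$, where $q:=(1-\e^{-a})^M/(N-1)\le1/\e$. Now apply (\ref{eq:elementary}). In the second case, the first row contributes at least $1$ to the sum in (\ref{eq:kraft}), so no other entry can be finite.
\end{proof}

\subsection*{Experts with their own lists of loss functions}

Chernov and Vovk also consider the case where Expert $n$ uses only $d_n\ge1$ of the loss functions. They obtain the common bound $\ln D$, where $D:=\sum_nd_n$. In our notation, the unused entries of $r$ are infinite.

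Let $N\ge2$. By Theorem~\ref{thm:three}, the bound $\ln D$ is optimal for $K\ge3$. By Theorem~\ref{thm:two}, the optimal common bound for $K=2$ is $-\ln x$, where $x\in(0,1)$ solves
\[
  \sum_{n=1}^N(1-x)^{d_n}=N-1.
\]
For $N=2$ and $(d_1,d_2)=(D-1,1)$ the equation is $(1-x)^{D-1}=x$. At $x=c\ln D/D$ its two sides are $D^{-c+o(1)}$ and $D^{-1+o(1)}$, so its root is $(1+o(1))\ln D/D$. The optimal bound is then $\ln D-\ln\ln D+o(1)$ as $D\to\infty$.

\section{Learner's algorithm and the proof of sufficiency}\label{sec:upper}

If all finite entries of $r$ lie in one row, Learner copies the corresponding expert. Otherwise he uses the following form of defensive forecasting.

\subsection*{The algorithm}

For a loss function $\lambda$, put
\[
  \rho_\lambda(\pi,\gamma,\omega):=
  \begin{cases}
    \e^{\lambda(\pi,\omega)-\lambda(\gamma,\omega)}&\text{if }\lambda(\gamma,\omega)<\infty,\\
    0&\text{otherwise.}
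  \end{cases}
\]
Given a non-negative $N\times M$ matrix $w$ and the experts' current predictions $\gamma^1,\ldots,\gamma^N$, let $w[\pi,\omega]$ be the matrix with entries $w^{n,m}\rho_{\lambda^m}(\pi,\gamma^n,\omega)$. Define the \emph{weights} by
\[
  w_0^{n,m}:=\e^{-r^{n,m}},\qquad w_t:=w_{t-1}[\pi_t,\omega_t].
\]
Then $w_t^{n,m}=\exp(L_t^{(m)}-L_t^{n,m}-r^{n,m})$ if $L_t^{n,m}+r^{n,m}$ is finite, and $w_t^{n,m}=0$ otherwise. Hence (\ref{eq:goal}) says precisely that no weight ever exceeds $1$.

For $u\in[0,\infty)^M$, and for a matrix $w$ with rows $w^1,\ldots,w^N\in[0,\infty)^M$, put
\[
  F(u):=1-\prod_{m=1}^M\max(1-u_m,0),\qquad
  \Phi(w):=\sum_{n=1}^NF(w^n).
\]
The function $F$ is non-decreasing in each argument, and $0\le F(u)\le\min(1,\sum_mu_m)$. Conditions (\ref{eq:product}) and (\ref{eq:kraft}) say that $w_0$ belongs to the compact sets
\begin{align*}
  S_\Phi&:=\bigl\{w\in[0,1]^{N\times M}\mid\Phi(w)\le1\bigr\},\\
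  S_\Sigma&:=\bigl\{w\in[0,1]^{N\times M}\mid\textstyle\sum_{n,m}w^{n,m}\le1\bigr\},
\end{align*}
respectively. Learner takes $S:=S_\Phi$ if $K=2$ and $S:=S_\Sigma$ if $K\ge3$.

\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Defensive forecasting within $S$}\\[2pt]
\>FOR $t=1,2,\ldots$:\\
\>\>Observe $\gamma_t^1,\ldots,\gamma_t^N$.\\
\>\>Predict any $\pi_t$ such that $w_{t-1}[\pi_t,\omega]\in S$ for all $\omega\in\Omega$.\\
\>\>Observe $\omega_t$ and set $w_t:=w_{t-1}[\pi_t,\omega_t]$.\\
\>END FOR
\end{tabbing}

\noindent
It remains to show that a suitable $\pi_t$ always exists.

\subsection*{A reduction}

The next lemma is a version for sets of Levin's lemma \cite{CKZV,Levin}, on which defensive forecasting rests. We write $\supp\pi:=\{\omega\mid\pi(\omega)>0\}$.

\begin{lemma}\label{lem:kkm}
Let $S\subseteq[0,1]^{N\times M}$ be compact. Fix $w\in S$ and the experts' predictions, and suppose that
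\begin{equation}\label{eq:cover}
  \text{for every $\pi$ there is $\omega\in\supp\pi$ with $w[\pi,\omega]\in S$.}
\end{equation}
Then there is $\pi$ such that $w[\pi,\omega]\in S$ for all $\omega\in\Omega$.
\end{lemma}
\begin{proof}
As a function of $\pi$, each entry of $w[\pi,\omega]$ is either zero or a positive constant times $\e^{\lambda^m(\pi,\omega)}$. So the sets $A_\omega:=\{\pi\mid w[\pi,\omega]\in S\}$ are closed. By (\ref{eq:cover}), every face of the simplex $\PPP(\Omega)$ is covered by the sets $A_\omega$ corresponding to its vertices. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} states that closed sets with this property have a common point.
\end{proof}

\subsection*{Proof of the supermartingale properties}

The following inequality is known \cite{CKZV,CV}; we include a short proof.

\begin{lemma}\label{lem:super}
For $\lambda\in\LLL$ and all $\pi,\gamma\in\PPP(\Omega)$,
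\begin{equation}\label{eq:super}
  \sum_{\omega\in\supp\pi}\pi(\omega)\rho_\lambda(\pi,\gamma,\omega)\le1.
\end{equation}
\end{lemma}
\begin{proof}
Since $\lambda$ is proper and some prediction has finite losses, $\lambda(\pi,\omega)$ is finite for $\omega\in\supp\pi$. For $\theta\in(0,1)$, let $\gamma''$ be given by (\ref{eq:mix}) applied to $\pi$ and $\gamma$. For $\omega\in\supp\pi$,
\[
  \ln\bigl(1+\theta(\rho_\lambda(\pi,\gamma,\omega)-1)\bigr)\le\lambda(\pi,\omega)-\lambda(\gamma'',\omega).
\]
The $\pi$-mean of the right-hand side is non-positive. Take means, divide by $\theta$, and let $\theta\to0$.
\end{proof}

By Lemma~\ref{lem:super}, the $\pi$-mean of the sum of the entries of $w[\pi,\omega]$ is at most the sum of the entries of $w$. This gives (\ref{eq:cover}) for $S_\Sigma$, for any $K$, and proves sufficiency in Theorem~\ref{thm:three}.

For the rest of this section, $K=2$. We use the standard fact that, for proper $\lambda$,
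\begin{equation}\label{eq:monotone}
  \text{$\lambda(p,0)$ is non-decreasing and $\lambda(p,1)$ is non-increasing in $p$.}
\end{equation}
Indeed, let $0<p<q<1$ and $d_\omega:=\lambda(q,\omega)-\lambda(p,\omega)$. The affine function $(1-x)d_0+xd_1$ is non-negative at $x=p$ and non-positive at $x=q$, so $d_0\ge0\ge d_1$. The endpoints are covered by continuity.

The next lemma says that $\Phi$ is a supermartingale. Its proof uses the concavity of $F$ in non-negative directions, a property familiar from multilinear extensions of submodular functions \cite{CCPV}.

\begin{lemma}\label{lem:phi}
If $K=2$, then for all $w\in[0,\infty)^{N\times M}$, all predictions of the experts, and all $\pi$,
\[
  \sum_{\omega\in\supp\pi}\pi(\omega)\Phi(w[\pi,\omega])\le\Phi(w).
\]
\end{lemma}
\begin{proof}
We treat each row separately. Let $u$ and $u^\omega$ be the $n$th rows of $w$ and $w[\pi,\omega]$. If $\supp\pi=\{\omega\}$, then $u^\omega\le u$ coordinatewise by Lemma~\ref{lem:super}, and so $F(u^\omega)\le F(u)$.

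Now let $0<\pi<1$. By (\ref{eq:monotone}), we have $u^0\le u\le u^1$ if $\gamma^n\ge\pi$, and $u^1\le u\le u^0$ otherwise. Along the segment from $u^0$ to $u^1$, the $M$ factors in the definition of $F$ are therefore non-negative, convex, and monotone in the same direction. A product of such functions is convex, so $F$ is concave on the segment. By Lemma~\ref{lem:super} and the monotonicity of $F$,
\[
  (1-\pi)F(u^0)+\pi F(u^1)\le F\bigl((1-\pi)u^0+\pi u^1\bigr)\le F(u).\qedhere
\]
\end{proof}

We can now verify (\ref{eq:cover}) for $S_\Phi$. Fix $w\in S_\Phi$ and $\pi$, and let $0<\theta<1$. Every non-zero $u\in[0,1]^M$ satisfies $F(\theta u)<F(u)$, so $\Phi(\theta w)<1$. Lemma~\ref{lem:phi}, applied to $\theta w$, gives $\omega\in\supp\pi$ with $\Phi(\theta w[\pi,\omega])<1$. Since $F=1$ on any row with an entry at least $1$, it follows that $\theta w[\pi,\omega]\in S_\Phi$. Letting $\theta\to1$ along a sequence on which $\omega$ is constant, we obtain $w[\pi,\omega]\in S_\Phi$. This proves sufficiency in Theorem~\ref{thm:two}.

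\begin{remark}
The proof deals with one step and one row at a time. The same bounds therefore hold when each expert announces his own $M$ loss functions from $\LLL$ at every step, before Learner moves. This covers the expert evaluators of \cite{CV} and, through the zero loss function, specialist experts.
\end{remark}

\section{The lower bound for two outcomes}\label{sec:two}

In this section we complete the proof of Theorem~\ref{thm:two}.

\subsection*{The loss functions}

Divide $[1/3,2/3]$ into $2M^2$ intervals of length $\ell:=1/(6M^2)$. Colour them from left to right by writing out the $M^2$ ordered pairs from $\{1,\ldots,M\}$ one after another. Then every pair $(m,m')$, with $m=m'$ allowed, has a \emph{junction}: a point $c$ such that $[c-\ell,c]$ has colour $m$ and $[c,c+\ell]$ has colour $m'$.

Let $I_m$ be the union of the intervals of colour $m$. Using the classical integral representation of proper loss functions (see \cite{Schervish}), define
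\[
  \lambda^m(p,0):=\int_{I_m\cap[0,p]}\frac{dx}{1-x},\qquad
  \lambda^m(p,1):=\int_{I_m\cap[p,1]}\frac{dx}{x}.
\]
Thus $\lambda^m$ varies like the log loss function on the intervals of colour $m$ and is constant on the others. It is continuous and takes values in $[0,\ln2]$.

\begin{lemma}
Each $\lambda^m$ belongs to $\LLL$.
\end{lemma}
\begin{proof}
Let $h$ be the indicator function of $I_m$. All derivatives below exist outside a finite set. The derivative of $(1-\pi)\lambda^m(p,0)+\pi\lambda^m(p,1)$ in $p$ is $h(p)(p-\pi)/(p(1-p))$, so $\lambda^m$ is proper.

Put $X:=\e^{-\lambda^m(p,0)}$ and $Y:=\e^{-\lambda^m(p,1)}$. As $p$ increases, the point $(X,Y)$ stays still outside $I_m$. On $I_m$, the coordinate $X$ decreases and $dY/dX=-\sigma(p)$, where $\sigma(p):=Y(1-p)/(Xp)$. On $(0,1)$ we have $(\ln\sigma)'=(h(p)-1)/(p(1-p))\le0$. So $dY/dX$ is non-increasing in $X$, and $(X,Y)$ traces the graph of a concave function. This gives (\ref{eq:mix}) with $\eta=1$.
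\end{proof}

\subsection*{The opponents' strategy}

Suppose that (\ref{eq:product}) fails. Choose $\delta\in(0,1]$ with $\Phi(w_0)\ge1+2\delta$, and put
\[
  \kappa:=\frac\delta{MN},\qquad
  \Psi(v):=\Phi(v)+\kappa\sum_{n,m}(v^{n,m})^2.
\]
The opponents maintain a non-negative matrix $v$, initially $w_0$. They ensure that $\Psi(v)\ge1+2\delta$ and that $v\le w$ entrywise, where $w$ is the current matrix of weights. Say that Learner \emph{survives} as long as no weight has exceeded $1$.

Suppose he has survived so far. Then all entries of $v$ are at most $1$, so $\Phi(v)\ge1+\delta$. Let $x=v^{n,m}$ be a largest entry of $v$, and let $y=v^{n',m'}$ be a largest entry outside row $n$. Row $n$ contributes at most $1$ to $\Phi(v)$, so the entries outside it sum to at least $\delta$. Hence $x\ge y\ge\kappa$. The partial derivatives of $\Psi$ on $[0,1]^{N\times M}$ in these two entries are the positive numbers
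\[
  A:=\prod_{j\ne m}(1-v^{n,j})+2\kappa x,\qquad
  A':=\prod_{j\ne m'}(1-v^{n',j})+2\kappa y.
\]
Choose $\alpha,\beta>0$ with $Ax\alpha=A'y\beta$ and $\max(\alpha,\beta)=\ell$. Let $c$ be a junction for $(m,m')$. The step is played as follows.

\begin{tabbing}
\quad\=\kill
\>Expert $n$ predicts $c-\alpha$, Expert $n'$ predicts $c+\beta$, and the rest predict $c$.\\
\>Learner predicts some $\pi$.\\
\>Reality chooses $\omega=1$ if $\pi\le c$, and $\omega=0$ otherwise.\\
\>The matrix $v$ is replaced by $v[c,\omega]$.
\end{tabbing}

\noindent
By (\ref{eq:monotone}), $\lambda^j(\pi,\omega)\ge\lambda^j(c,\omega)$ for all $j$, so $v\le w$ continues to hold. By the choice of $c$, only two entries of $v$ change:
\[
  x\mapsto x(1-\alpha\xi),\qquad y\mapsto y(1+\beta\xi),\qquad
  \xi:=\begin{cases}1/c&\text{if }\omega=1,\\-1/(1-c)&\text{if }\omega=0.\end{cases}
\]
If Learner survives this step, the new $v$ is also in $[0,1]^{N\times M}$. On this cube, $\Phi$ is jointly affine in any two entries from different rows. Since $|\xi|\ge1$, the increment of $\Psi(v)$ is
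\[
  \xi(A'y\beta-Ax\alpha)+\kappa\xi^2(x^2\alpha^2+y^2\beta^2)\ge\kappa^3\ell^2.
\]
But $\Psi\le N+1$ on the cube. So Learner survives at most $N/(\kappa^3\ell^2)=36M^7N^4/\delta^3$ steps, and $r$ is not achievable. Theorem~\ref{thm:two} is proved.

\section{The lower bound for three or more outcomes}\label{sec:three}

In this section we complete the proof of Theorem~\ref{thm:three}. It is enough to consider $K=3$. For larger $K$, merge the outcomes $2,\ldots,K-1$ into one before applying the loss functions constructed below. This preserves continuity, properness, and mixability, and the opponents can play as for $K=3$.

The idea is as follows. Our loss functions agree in one region of the simplex, and outside it they interpret the same prediction differently. One expert predicts outside the region, so that his $M$ copies act as distinct experts. Another expert predicts just inside it and gains on Learner whenever Learner leaves it.

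\subsection*{Geometry of the loss functions}

Give coordinates $(u,s)$ to the distribution
\[
  \bigl(z(0),z(1),z(2)\bigr)=\left(\tfrac13+s+u,\ \tfrac13+s-u,\ \tfrac13-2s\right).
\]
The squared Euclidean distance in $\mathbb{R}^3$ between two distributions is then $2(u-u')^2+6(s-s')^2$. Consider the compact convex sets
\[
  C_m:=\left\{(u,s)\ \middle|\ |u|\le\frac1{20},\ \frac{u^2}m\le s\le\frac1{20}\right\}.
\]
For all $z,z'\in\bigcup_mC_m$ and all $\omega$,
\begin{equation}\label{eq:range}
  \tfrac15\le z(\omega)\le\tfrac12,\qquad z'(\omega)/z(\omega)\ge\tfrac12.
\end{equation}
Let $z^m_\pi$ maximize $\sum_\omega\pi(\omega)\ln z(\omega)$ over $z\in C_m$, and define
\[
  \lambda^m(\pi,\omega):=-\ln z^m_\pi(\omega).
\]

\begin{lemma}\label{lem:geometry}
The maximizer $z^m_\pi$ is unique and continuous in $\pi$, and $\lambda^m\in\LLL$. For every $\pi$, at least one of the following holds:
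\begin{itemize}
\item[(a)] $z^1_\pi=\cdots=z^M_\pi$;
\item[(b)] $z^m_\pi(0)\,z^m_\pi(1)\le1/9$ for all $m$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\supp\pi$ has at least two elements, the objective is strictly concave, since two coordinates determine a distribution. If $\pi$ is concentrated at $0$, $1$, or $2$, the only maximizer is $(1/20,1/20)$, $(-1/20,1/20)$, or $(0,0)$, respectively. The unique maximizer of a jointly continuous function over a compact set depends continuously on the parameter.

The loss function $\lambda^m$ is proper by the definition of $z^m_\pi$. Since the log loss function is proper, $z^m_\pi=\pi$ for $\pi\in C_m$. So (\ref{eq:mix}) holds for $\eta=1$ with $\gamma'':=(1-\theta)z^m_\gamma+\theta z^m_{\gamma'}\in C_m$.

All the sets $C_m$ have the same intersection with the open set $\{s>u^2\}$. If some $z^m_\pi$ lies in this open set, it is a local maximizer on every $C_j$. By concavity it is a global one, and (a) holds. Otherwise each $z^m_\pi$ has $0\le s\le u^2$, and so
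\[
  z^m_\pi(0)\,z^m_\pi(1)=\bigl(\tfrac13+s\bigr)^2-u^2\le\tfrac19+s\bigl(s-\tfrac13\bigr)\le\tfrac19.\qedhere
\]
\end{proof}

The experts will use only two predictions, which depend on a small $\epsilon>0$. The first is the distribution $g_0$ with coordinates $(u,s)=(0,\epsilon)$; it lies in every $C_m$. The second is the distribution $\gamma_\epsilon$ with probabilities $(4\epsilon,0,1-4\epsilon)$. Put $g_m:=z^m_{\gamma_\epsilon}$.

\begin{lemma}\label{lem:points}
For all sufficiently small $\epsilon>0$, all distinct $j,k\in\{0,\ldots,M\}$, and all $m\ge1$,
\begin{gather}
  \epsilon^2/2\le\|g_j-g_k\|^2\le11M^2\epsilon^2,\label{eq:distance}\\
  \ln\bigl(9g_0(0)g_0(1)\bigr)\ge5\epsilon,\qquad
  \ln\bigl(9g_m(0)g_m(1)\bigr)\ge-15M^2\epsilon^2.\label{eq:depth}
\end{gather}
\end{lemma}
\begin{proof}
For small $\epsilon$, the objective $4\epsilon\ln z(0)+(1-4\epsilon)\ln z(2)$ is strictly decreasing in $s$ on $C_m$. So $g_m$ lies on the parabola $s=u^2/m$. By continuity, $g_m\to(0,0)$ as $\epsilon\to0$. The derivative of the objective along the parabola therefore vanishes at $g_m$:
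\[
  4\epsilon\,\frac{1+2u/m}{g_m(0)}=(1-4\epsilon)\,\frac{4u/m}{g_m(2)}.
\]
Both denominators tend to $1/3$, so $u=(1+o(1))m\epsilon$. Hence, for small $\epsilon$, each $g_j$ with $0\le j\le M$ has $|u-j\epsilon|\le\epsilon/4$ and $0\le s\le\epsilon$. This gives (\ref{eq:distance}). Finally, $9g_0(0)g_0(1)=(1+3\epsilon)^2$ and $9g_m(0)g_m(1)\ge1-9(5M\epsilon/4)^2$, which give (\ref{eq:depth}) for small $\epsilon$.
\end{proof}

\subsection*{The opponents' strategy}

Let $E$ be the set of pairs $i=(n,m)$ with $r^i<\infty$. Suppose that $E$ meets at least two rows and that (\ref{eq:kraft}) fails. Choose $\delta\in(0,1]$ with $\sum_{i\in E}w_0^i\ge1+3\delta$, and put $J:=MN$ and $\kappa:=\delta/J$. Next choose $\mu>0$, and then $\epsilon>0$ small enough for Lemma~\ref{lem:points}, so that
\begin{equation}\label{eq:parameters}
  \mu\sum_{i\in E}r^i\le\delta,\qquad
  \mu\le\frac{\kappa^3}{444JM^2},\qquad
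  \epsilon\le\frac\mu{60JM^2}.
\end{equation}
This time the opponents work with the actual weights and the function
\[
  \Psi(w):=\sum_{i\in E}\psi(w^i),\qquad\psi(x):=x+\kappa x^2+\mu\ln x.
\]
The logarithm ensures that a pair keeps some influence even when its weight is tiny. Initially $\Psi(w)\ge1+2\delta$, and the opponents will make $\Psi(w)$ grow.

Suppose that Learner has survived so far. Then $\sum_{i\in E}w^i\ge\Psi(w)-\delta\ge1+\delta$. The two largest weights, say $w^{i_1}\ge w^{i_2}$ with $i_1\ne i_2$, are therefore both at least $\kappa$. The step is played as follows.

\begin{tabbing}
\quad\=\kill
\>The expert of the pair $i_1$ predicts $\gamma_\epsilon$, and the rest predict $g_0$.\\
\>Learner predicts some $\pi$.\\
\>Reality chooses $\omega$ to maximize $\Delta(\omega):=\Psi(w[\pi,\omega])-\Psi(w)$.
\end{tabbing}

\begin{lemma}\label{lem:gain}
For every $\pi$, we have $\max_\omega\Delta(\omega)\ge\min(\kappa^3\epsilon^2/4,\,2\mu\epsilon)$.
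\end{lemma}
\begin{proof}
For $i=(n,m)\in E$, put $y_i:=g_m$ if Expert $n$ predicts $\gamma_\epsilon$, and $y_i:=g_0$ otherwise. The weight $w^i$ is multiplied by $y_i(\omega)/z^m_\pi(\omega)$. Note that $y_{i_1}\ne y_{i_2}$, whether or not $i_1$ and $i_2$ are in the same row. Also, $y_i=g_0$ for at least one $i\in E$, because $E$ meets two rows. Put
\[
  a_i:=w^i+2\kappa(w^i)^2+\mu\in[\mu,4].
\]
We consider the two cases of Lemma~\ref{lem:geometry}.

\emph{Case (a).} Let $z$ be the common value of the $z^m_\pi$, and put $x_i(\omega):=y_i(\omega)/z(\omega)-1$. By (\ref{eq:range}), $x_i(\omega)\ge-1/2$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
  \Delta(\omega)\ge\sum_{i\in E}a_ix_i(\omega)+\sum_{i\in E}\bigl(\kappa(w^i)^2-\mu\bigr)x_i(\omega)^2.
\]
The $z$-mean of $x_i$ is $0$. The $z$-mean of $x_i^2$ is $D_i:=\|y_i-z\|_z^2$, where $\|f\|_z^2:=\sum_\omega f(\omega)^2/z(\omega)$. By (\ref{eq:range}), $2\|f\|^2\le\|f\|_z^2\le5\|f\|^2$. The triangle inequality and (\ref{eq:distance}) give
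\[
  G:=D_{i_1}+D_{i_2}\ge\tfrac12\|y_{i_1}-y_{i_2}\|_z^2\ge\epsilon^2/2
\]
and, for every $i\in E$,
\[
  D_i\le2D_{i_1}+2\|y_i-y_{i_1}\|_z^2\le2G+110M^2\epsilon^2\le222M^2G.
\]
Using (\ref{eq:parameters}), we conclude that
\[
  \sum_\omega z(\omega)\Delta(\omega)\ge(\kappa^3-222\mu JM^2)\,G\ge\kappa^3\epsilon^2/4.
\]

\emph{Case (b).} The function $d\mapsto\psi(w^i\e^d)$ is convex and has derivative $a_i$ at $0$. Hence, by (\ref{eq:depth}) and (\ref{eq:parameters}),
\begin{align*}
  \Delta(0)+\Delta(1)
  &\ge\sum_{i=(n,m)\in E}a_i\ln\frac{y_i(0)\,y_i(1)}{z^m_\pi(0)\,z^m_\pi(1)}
   \ge\sum_{i\in E}a_i\ln\bigl(9y_i(0)y_i(1)\bigr)\\
  &\ge5\mu\epsilon-60JM^2\epsilon^2\ge4\mu\epsilon.\qedhere
\end{align*}
\end{proof}

By Lemma~\ref{lem:gain}, $\Psi(w)$ grows by at least a fixed positive amount at each step. On the other hand, $\Psi(w)\le J+1$ as long as Learner survives. So some weight exceeds $1$ within a bounded number of steps, and $r$ is not achievable. Theorem~\ref{thm:three} is proved.

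\section{Strictly proper loss functions}

The loss functions of the last two sections are not strictly proper. We now show that requiring strict properness would not enlarge the set of universally achievable matrices.

\begin{corollary}
If $r$ is not universally achievable, then it is not achievable for some bounded strictly proper $\tilde\lambda^1,\ldots,\tilde\lambda^M\in\LLL$, which may depend on $r$.
\end{corollary}
\begin{proof}
For small $\tau>0$, the matrix with entries $r^{n,m}+\tau$ also violates the condition of the relevant theorem. So there is $T$ such that, with our loss functions $\lambda^m$, the opponents force some regret above $r^{n,m}+\tau$ within $T$ steps.

Let $\lambda^*(\gamma,\omega):=\|\gamma-\mathbf{1}_\omega\|^2$ be the Brier loss function, where $\mathbf{1}_\omega$ is the distribution concentrated at $\omega$. It is strictly proper, and it is $1$-mixable for every $K$ \cite{VZ}. Put $\tilde\lambda^m:=(1-\nu)\lambda^m+\nu\lambda^*$, where $0<\nu<\min(1,\tau/(4T))$. These loss functions are bounded and strictly proper.

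By H\"older's inequality, each $\tilde\lambda^m$ satisfies (\ref{eq:super}), and hence (\ref{eq:cover}) holds for it with $S=S_\Sigma$. Apply Lemma~\ref{lem:kkm}, whose proof uses only continuity, to this single loss function and two experts with weights $1-\theta$ and $\theta$. The conclusion is (\ref{eq:mix}) with $\eta=1$. So $\tilde\lambda^m\in\LLL$.

Both $\lambda^m$ and $\lambda^*$ take values in $[0,2]$. Replacing $\lambda^m$ by $\tilde\lambda^m$ therefore changes each regret during the first $T$ steps by at most $4\nu T<\tau$. The same strategy of the opponents thus violates (\ref{eq:goal}).
\end{proof}

\end{document}
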